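# Harmonic Potentials for Compatibility-Aware Incentive Mechanisms: A Short Proof for Non-cooperative Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL), requesters with separate budgets may hire from one pool of workers, who have private costs and are subject to group compatibility constraints. The main theorem of Liu et al. (INFOCOM 2025) states that their mechanism CARE-NO is individually rational, truthful, budget feasible, computationally efficient, and $(2\alpha+1)\varepsilon\gamma$-approximate in expectation. Here $\alpha\ge1$ measures incompatibility, and $\gamma$ is the number of reputation classes, each of multiplicative width $\varepsilon$. We give a short proof of all five guarantees, with the ratio improved to $3\varepsilon\gamma$, for the mechanism obtained by replacing their sub-mechanism PEA with a Vickrey–Clarke–Groves (VCG) auction for a harmonic potential. Removing one worker proves budget feasibility, and adding one worker proves the ratio. A change of mechanism is necessary: two examples show that PEA, as published, misses its stated ratio and is not truthful.

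## I. Introduction

An FL platform recruits workers to train models for requesters. Workers know their own costs and may misreport them. Each requester has a budget and can use only a limited number of workers from any one group, such as the workers who share a communication channel. Liu, Chan, Li, Zeng, Fu and Wu [1] formulated this as the CARE problem.

Most of the analysis in [1] concerns the *non-cooperative budget setting*, where budgets cannot be pooled. It leads to Theorem 4 of [1], which we take as the main theorem. The mechanism sorts workers into reputation classes and runs a sub-mechanism, PEA, on a random class. PEA looks for one critical price for all requesters, selects winners by exponential weights, and reruns itself to find payments. Its truthfulness argument uses three lemmas and a case analysis of how the critical price reacts to a bid. Its approximation ratio is stated without proof in the arXiv version.

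**Our Goal and Contributions.** Our goal is to obtain the same guarantees without tracking how the allocation reacts to a bid. We credit requester $a_j$, whose budget is $B_j$, with the amount $B_j/t$ for its $t$-th worker. We then maximize total credit minus total bids and make VCG payments.

- We show that this sub-mechanism is individually rational, truthful, budget feasible and computationally efficient, and that it hires at least a third of the optimal number of workers (Theorem 1). The only outside result used is that minimum-cost flow is solvable in polynomial time.
- With the reputation classes of [1], it gives a $3\varepsilon\gamma$-approximation in expectation (Theorem 2). Every guarantee of [1, Theorem 4] thus holds for the modified mechanism. The assumption in [1] that no cost exceeds any budget is not needed.
- We show that the theorem is false for the unmodified mechanism. We also prove that the allocation rule of PEA is truthful and budget feasible under different payments, although no payments can restore its ratio. Theorems 1 and 2 do not depend on this part.

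The separate result of [1] for pooled budgets is not treated here.

Section II discusses earlier work and Section III defines the problem. Section IV contains the mechanism and the whole proof. Section V examines PEA, and Section VI concludes.

## II. Related Work

**Budget Feasible Mechanisms.** Singer [2] introduced budget feasible procurement, including the proportional share $B/k$ for each of $k$ identical sellers. Leonardi et al. [3] treat one buyer under matroid constraints. Wu et al. [4] treat several buyers without compatibility constraints. The closest work is [1], from which we take the model, the virtual prices $B_j/t$, and the reduction to reputation classes. We know of no later proof of its guarantees.

**Potential Functions in Mechanism Design.** Our payments and truthfulness argument are those of VCG [5]–[7]. The idea of controlling the sum of VCG payments through a potential comes from the Potential Mechanism of Dobzinski and Ovadia [8], which uses the potential of Hart and Mas-Colell [9]. In their cost-sharing problem, payments must cover a cost. We use the idea in the opposite direction, to keep each requester's payments within its budget. The harmonic objective is also the score used in proportional approval voting.

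For a single buyer, Han and Lu [10] set clock-auction prices by a logarithmic potential. Anagnostides et al. [11] use a potential to find equilibria under marginal-contribution payments, and bound their quality through single-agent deviations. Our approximation argument is a local-optimality argument of this standard kind.

## III. System Model and Problem Definition

There are workers $S=\{s_1,\dots,s_n\}$ and requesters $a_1,\dots,a_m$. Worker $s_i$ has a public reputation $v_i>0$ and a private cost $c_i\ge0$, and submits a bid $b_i\ge0$. Requester $a_j$ has a public budget $B_j>0$.

**Compatibility Constraints:** The workers are partitioned into groups $G_1,\dots,G_L$, and positive integers $\tau_{lj}$ are given. An *assignment* is a tuple $X=(S_1,\dots,S_m)$ of pairwise disjoint, possibly empty, worker sets such that
$$|S_j\cap G_l|\le\tau_{lj}\qquad\text{for all } l\le L,\ j\le m.$$
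Its winner set is $W(X)=\bigcup_j S_j$.

**Incentive Mechanism:** A mechanism maps the bid profile $\mathbf b$ to an assignment and payments. A winner $s_i\in S_j$ receives $p_i$ from $a_j$ and has utility $p_i-c_i$. All other workers have payment and utility zero.

**The Objective:** An assignment $O=(O_1,\dots,O_m)$ is *affordable* if $\sum_{s_i\in O_j}c_i\le B_j$ for every $j$. Write $v(T)=\sum_{s_i\in T}v_i$, and let $OPT$ be the maximum of $v(W(O))$ over affordable assignments. We require five properties.

1. **Individual Rationality:** A worker who bids its cost has non-negative utility, whatever the others bid.
2. **Truthfulness:** Bidding its cost maximizes a worker's utility, whatever the others bid.
3. **Budget Feasibility:** $\sum_{s_i\in S_j}p_i\le B_j$ for every $j$.
4. **Computational Efficiency:** The mechanism runs in polynomial time on rational input.
5. **Approximation:** The mechanism is $\beta$-approximate if, under truthful bids, $\mathbb E[v(W(X))]\ge OPT/\beta$ on every instance.

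Our randomized mechanism satisfies the first four for every outcome of its random choice.

## IV. The Non-cooperative Budget Setting

We first design the Harmonic Potential Auction (HPA), which ignores reputations and aims to hire many workers. We then use it in place of PEA and call the resulting mechanism CARE-H.

### A. Design of HPA

HPA runs on a worker set $D\subseteq S$. All assignments in this subsection use only workers of $D$. Let $H(k)=1+\frac12+\dots+\frac1k$, with $H(0)=0$.

**Definition 1 (Harmonic potential).** The potential of an assignment $X=(S_1,\dots,S_m)$ under bids $\mathbf b$ is
$$\Phi_{\mathbf b}(X)=\sum_{j\le m}B_j\,H(|S_j|)-\sum_{s_i\in W(X)}b_i .$$
Let $F_{-i}$ be the largest potential of an assignment that omits $s_i$. It does not depend on $b_i$.

> **Algorithm 1: HPA$(D)$**
>
> 1. *Winner selection.* Choose an assignment $X$ that maximizes $\Phi_{\mathbf b}$. Among the maximizers, take one with the most winners.
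> 2. *Payment scheme.* Each winner $s_i$ receives $p_i=b_i+\Phi_{\mathbf b}(X)-F_{-i}$ from its requester.

**Theorem 1.** *HPA is individually rational, truthful, budget feasible and computationally efficient. Under truthful bids, its output $X$ satisfies $|W(O)|\le3\,|W(X)|$ for every affordable assignment $O$ of workers in $D$.*

*Proof.* Write $X=(S_1,\dots,S_m)$ and $k_j=|S_j|$.

**(1) Truthfulness and individual rationality.** Fix the other bids and let $\mathbf b^\circ=(c_i,\mathbf b_{-i})$. If the bid $b_i$ leads to the output $X$, then the utility of $s_i$ is
$$\Phi_{\mathbf b^\circ}(X)-F_{-i}.\tag{1}$$
For a winner, this is the payment formula minus $c_i$. For a loser, it is zero because $\Phi_{\mathbf b^\circ}(X)=\Phi_{\mathbf b}(X)=F_{-i}$. Bidding $c_i$ makes HPA maximize (1) over all assignments, and this maximum is non-negative by the definition of $F_{-i}$.

**(2) Budget feasibility.** Removing a winner $s_i\in S_j$ from $X$ leaves an assignment that omits $s_i$, so
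$$F_{-i}\ \ge\ \Phi_{\mathbf b}(X)-\frac{B_j}{k_j}+b_i .$$
This says that $p_i\le B_j/k_j$. Hence the $k_j$ workers of $a_j$ receive at most $B_j$ in total.

**(3) Approximation ratio.** Let $\mathbf b=\mathbf c$ and fix $j$. Call a group $G_l$ *saturated* if $|S_j\cap G_l|=\tau_{lj}$. The workers of $O_j\setminus W(X)$ are of two kinds.

*i) Workers in saturated groups.* Each such group has $|O_j\cap G_l|\le\tau_{lj}=|S_j\cap G_l|$. So there are at most $k_j$ workers of this kind.

*ii) Workers in other groups.* Adding such a worker $s_i$ to $S_j$ gives an assignment with more winners. By the choice of $X$, its potential is strictly smaller, so $c_i>B_j/(k_j+1)$. Since $O_j$ costs at most $B_j$, there are at most $k_j$ workers of this kind too.

Summing over the requesters gives
$$|W(O)|\ \le\ |W(X)|+\sum_{j\le m}2k_j\ =\ 3\,|W(X)| .$$

**(4) Computational efficiency.** Build an acyclic network with a source, a sink, one node per group and one node per requester. Its arcs are:

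- for each $s_i\in D$, an arc from the source to the group of $s_i$, with capacity $1$ and cost $b_i$;
- for each $l$ and $j$, an arc from $G_l$ to $a_j$, with capacity $\tau_{lj}$ and cost $0$;
- for each $j$ and $1\le t\le n$, an arc from $a_j$ to the sink, with capacity $1$ and cost $-B_j/t$.

An assignment $Y$ with $k$ winners gives an integral flow of value $k$ and cost $-\Phi_{\mathbf b}(Y)$, by using each requester's cheapest arcs to the sink. Conversely, given an integral flow of value $k$, distribute the chosen workers of each group along the flow leaving that group. This gives an assignment $Y$ with $k$ winners, and the flow costs at least $-\Phi_{\mathbf b}(Y)$. So a minimum-cost integral flow of value $k$ yields a best assignment with $k$ winners.

For integer capacities and rational costs, one can find such a flow, or decide that none exists, in polynomial time [12]. Trying $k=0,\dots,n$ and keeping the largest optimal $k$ gives $X$. Repeating this without the arc of $s_i$ gives $F_{-i}$. ∎

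### B. Design of CARE-H

We use the reputation classes of [1]. Fix a constant $\varepsilon>1$, and put
$$v_{\min}=\min_i v_i,\qquad \rho_i=\frac{v_i}{v_{\min}},\qquad \gamma=\max\Big\{1,\big\lceil\log_\varepsilon\max_i\rho_i\big\rceil\Big\}.$$
The maximum with $1$ matters only when all reputations are equal, where the formula of [1] gives no class. Partition the workers into
$$D_1=\{s_i:1\le\rho_i\le\varepsilon\},\qquad D_h=\{s_i:\varepsilon^{h-1}<\rho_i\le\varepsilon^h\}\quad(2\le h\le\gamma).$$
CARE-H draws $h$ uniformly from $\{1,\dots,\gamma\}$ and runs HPA$(D_h)$.

**Theorem 2 (Main theorem).** *In the non-cooperative budget setting, CARE-H is individually rational, truthful, budget feasible and computationally efficient, and it is $3\varepsilon\gamma$-approximate in expectation. In particular, it is $(2\alpha+1)\varepsilon\gamma$-approximate for $\alpha=\min\{m,\max_{l,j}\lceil|G_l|/\tau_{lj}\rceil\}$.*

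*Proof.* Neither the classes nor the draw depend on the bids, so the first four properties follow from Theorem 1.

Let $O$ be an optimal affordable assignment, and let $W_h$ be the winner set of HPA$(D_h)$ under truthful bids. The restriction of $O$ to $D_h$ is affordable, so $|W(O)\cap D_h|\le3|W_h|$ by Theorem 1. Reputations in $D_h$ lie between $\varepsilon^{h-1}v_{\min}$ and $\varepsilon^hv_{\min}$. Therefore
$$OPT\ \le\ \sum_{h\le\gamma}3\,|W_h|\,\varepsilon^hv_{\min}\ \le\ 3\varepsilon\sum_{h\le\gamma}v(W_h)\ =\ 3\varepsilon\gamma\;\mathbb E[v(W(X))].$$
The last claim holds because $\alpha\ge1$. ∎

## V. Comparison with PEA

This section explains why PEA had to be replaced. We first recall its rule [1, Algorithm 2].

An assignment *fills* a price $r$ if it uses only workers who bid at most $r$ and gives each $a_j$ exactly its quota of $\lfloor B_j/r\rfloor$ workers. Such an assignment exists exactly when $\mathcal M_f(r)=\mathcal E(r)$ in the notation of [1]. The *critical price* $r^*$ is the least price in $\{B_j/t: j\le m,\ 1\le t\le n\}$ that can be filled. PEA gives weight $2^t$ to the worker with the $t$-th lowest bid and selects a lightest assignment that fills $r^*$. It pays each winner at most $r^*$.

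### A. Two Counterexamples

In both examples, no cost or bid exceeds any budget, as [1] assumes. Give one worker reputation $\varepsilon$ and all others reputation $1$. Then $\gamma=1$, so CARE-NO coincides with PEA.

**Example 1 (Approximation).** Take $n=m$ workers of cost $1$, each in its own group, and all $\tau_{lj}=1$. Then $\alpha=1$. Let $B_1=2$ and $B_2=\dots=B_m=1$.

Filling a price $r\le1$ would take at least $m+1$ workers. Hence $r^*=2$ and PEA hires one worker, whose reputation is at most $\varepsilon$. Yet giving one worker to each requester is affordable, so $OPT\ge m$. The ratio $2\alpha+1$ for the number of workers in [1, Theorem 2] fails when $m>3$. The ratio in [1, Theorem 4] fails when $m>3\varepsilon^2$. Neither failure depends on the payments.

**Example 2 (Truthfulness).** Take two requesters with $B_1=12$ and $B_2=10$. Let $G_1=\{s_1,s_2,s_3\}$ have costs $1,2,3$, and let $G_2=\{s_4,s_5\}$ have costs $4,9$. Set $\tau_{12}=2$ and all other $\tau_{lj}=1$. Requester $a_1$ can take at most two workers, so no price $r\le4$ can be filled. The next two prices are $5$ and $6$.

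Under truthful bids, $(\{s_1,s_4\},\{s_2,s_3\})$ fills $5$. Thus $r^*=5$, and $s_4$ has utility at most $1$.

If $s_4$ bids $5.5$, too few workers remain to fill $5$, while $(\{s_1,s_4\},\{s_2\})$ fills $6$. Every assignment that fills $6$ uses $s_4$, since $a_1$ needs a worker from each group. So $s_4$ still wins. PEA pays it $6$, and any individually rational rule must pay at least $5.5$. The lie is profitable, contrary to [1, Theorem 3].

The gap lies in Case 1, Subcase 1 of the threshold argument in [1]. That step infers that the higher price can be filled without the deviating worker because enough other workers remain. Here three workers remain and three are needed, but $a_1$ can take only one of them.

### B. Repairing the Payments of PEA

Unlike the ratio, truthfulness can be recovered without changing the allocation. Break ties between equal bids by a fixed order, and hire nobody if no price can be filled. Given the other bids, let $\theta_i$ be the supremum of the bids with which $s_i$ wins.

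**Proposition 1.** *The allocation rule of PEA, with payment $\theta_i$ to each winner $s_i$, is individually rational, truthful and budget feasible.*

*Proof.* Let $X=(S_1,\dots,S_m)$ be the output, let $W=W(X)$, and let $s_i\in S_j$.

*Monotonicity:* Suppose that $s_i$ lowers its bid. Then $X$ still fills $r^*$, so the critical price cannot rise. If it falls, every assignment that fills the new price uses $s_i$, since otherwise that price could have been filled before.

If it stays the same, so do the candidate winner sets. Let $U$ be one that omits $s_i$. The weights are distinct powers of two and $W$ was lighter than $U$, so the last worker of $W\triangle U$ in bid order belonged to $U$. Moving $s_i\in W\setminus U$ earlier preserves this, so $U$ is not selected.

In both cases $s_i$ still wins. Thus a worker wins below $\theta_i$, loses above it, and is paid $\theta_i$ when it wins. As $\theta_i$ does not depend on its bid, truthfulness and individual rationality follow.

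*Budget feasibility:* Suppose that $s_i$ also wins with a bid $b_i'>B_j/|S_j|\ge r^*$, at a critical price $r'\ge b_i'$. No quota is larger at $r'$ than at $r^*$, and the quota of $a_j$ is strictly smaller. So we can fill $r'$ by deleting $s_i$, and other workers as needed, from $X$. All remaining workers bid at most $r^*<b_i'$, so together they weigh less than $s_i$ alone. This contradicts the selection of $s_i$. Hence $\theta_i\le B_j/|S_j|$, and $a_j$ pays at most $B_j$. ∎

## VI. Conclusion

For non-cooperative budgets, all the guarantees stated for CARE-NO hold once PEA is replaced by a VCG auction for the harmonic potential, and the ratio improves to $3\varepsilon\gamma$. The proof rests on two increments of the potential. A requester with $k_j$ workers pays each at most $B_j/k_j$, and every compatible worker left unhired costs more than $B_j/(k_j+1)$.

## References

[1] X. Liu, H. Chan, M. Li, X. Zeng, C. Fu, and W. Wu, "CARE: Compatibility-aware incentive mechanisms for federated learning with budgeted requesters," in *Proc. IEEE INFOCOM*, 2025. Numbering follows arXiv:2504.15847.

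[2] Y. Singer, "Budget feasible mechanisms," in *Proc. IEEE FOCS*, 2010.

[3] S. Leonardi, G. Monaco, P. Sankowski, and Q. Zhang, "Budget feasible mechanisms on matroids," arXiv:1612.03150, 2016.

[4] W. Wu, X. Liu, and M. Li, "Budget-feasible procurement mechanisms in two-sided markets," in *Proc. IJCAI*, 2018, pp. 548–554.

[5] W. Vickrey, "Counterspeculation, auctions, and competitive sealed tenders," *Journal of Finance*, vol. 16, 1961.

[6] E. H. Clarke, "Multipart pricing of public goods," *Public Choice*, vol. 11, 1971.

[7] T. Groves, "Incentives in teams," *Econometrica*, vol. 41, 1973.

[8] S. Dobzinski and S. Ovadia, "Combinatorial cost sharing," in *Proc. ACM EC*, 2017. arXiv:1704.08480.

[9] S. Hart and A. Mas-Colell, "Potential, value, and consistency," *Econometrica*, vol. 57, 1989.

[10] K. Han and P. Lu, "Improved budget-feasible mechanisms for submodular valuations: Beating 4 deterministically in linear time," arXiv:2612.47310, 2026.

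[11] I. Anagnostides, K. Bhawalkar, C. Liaw, A. Mehta, R. Paes Leme, Y. Teng, G. Velegkas, and W. Zheng, "Compensation design," arXiv:2607.14438, 2026.

[12] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin, *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall, 1993, chs. 9–10.
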